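# A local Hebbian algorithm that learns context-dependent association rules in a near-linear number of trials

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study a gated neural circuit that associates $n$ stimuli and $n$ contexts with two responses, using only right/wrong feedback. The correct response follows a fixed rule on $k$ hidden stimulus categories and finitely many hidden context types, present in fixed rational proportions. We modify the Hebbian algorithm of Zhu, Paschalidis, and Hasselmo and analyze it under uniform sampling, low noise, and sufficiently small learning rates. For every rule, with probability tending to one, a circuit with $m\ge k$ hidden neurons learns the task with $O(n\log n)$ errors in total. If $m=k$, it answers all $n^2$ inputs correctly after $O(n\log n)$ trials, which is the optimal order. The constants depend on the rule and the parameters. In the same noise regime, the original algorithm with ten hidden neurons needs exponentially many trials on a ten-category matching rule, for every stepsize $1/K$ with integer $K\ge2$.**

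## I. Introduction

An animal that has learned a rule can respond to combinations of stimuli and contexts it has never met. Several accounts of prefrontal cortex attribute this ability to gating, in which one population of neurons determines how another routes its input [2], [3]. Such an account needs a plasticity mechanism that finds the gating pattern faster than the individual responses could be memorized.

Zhu, Paschalidis, and Hasselmo [1] trained a gated circuit by reward-modulated Hebbian updates and proved convergence for one task with 16 inputs. Their Markov chain argument gives no rate, and they examined generalization by simulation. We ask whether local plasticity in this circuit can discover an arbitrary rule from a vanishing fraction of the inputs.

We show that it can, after three changes to the updates. Fix any two-response rule on $k$ hidden stimulus categories, and let the number $n$ of stimuli and contexts grow in fixed rational proportions. Under uniform sampling, low noise, and small learning rates, the modified algorithm makes $O(n\log n)$ errors with high probability. With the minimal number $k$ of hidden neurons, it learns all $n^2$ responses in $O(n\log n)$ trials (Theorem 12). Every synapse has a number of states independent of $n$. A change is needed: at low noise and with ten hidden neurons, the original algorithm stalls for exponentially long on a ten-category matching rule, for every stepsize $1/K$ (Theorem 15).

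As a learning problem, the task is that of binary relations with $k$ row types [4]. Matrix exponentiated gradient learns these with $O(kn\log n)$ errors in any order of presentation [5]. That bound is explicit in $k$, unlike ours, but the method maintains a dense real matrix and updates it globally. Guarantees for local plasticity are known for well-separated input distributions [6], and for networks trained one layer at a time on classes defined by feature correlations [7]. Our inputs are one-hot, so the categories are visible only through reward. The averaging protocols of [8] also find hidden groups from random pairwise interactions, for two communities and with real-valued states.

The components of our algorithm have precedents. Its stimulus synapses resemble Krinsky automata [9], its context synapses are stochastic and binary as in [10], [11], and the resulting inverse-power weighting resembles $k$-harmonic means [12]. The analysis uses fluid limits [13] and the principle that noise drives a process away from unstable equilibria [14]. The main work is to show that, until every category has its own neuron, the dynamics can linger only near nondegenerate saddles.

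Section II describes the task, the circuit, and both algorithms. Section III proves the main result. Section IV gives the lower bound for the original algorithm, and Section V concludes.

## II. Notation and Problem Setup

Vectors and matrices are set in boldface, and a prime denotes the transpose. The symbols $C$ and $\kappa$ denote positive constants, independent of $n$, which may change from line to line.

### A. Learning task

A *rule* consists of $k\ge2$ distinct *profiles* $\mathbf q_1,\dots,\mathbf q_k\in\{0,1\}^l$ and probability vectors $(\rho_1,\dots,\rho_k)$ and $(\nu_1,\dots,\nu_l)$ with positive rational entries. The task of size $n$ has $n\rho_a$ stimuli of *category* $a$ and $n\nu_c$ contexts of *type* $c$. We consider only $n$ for which these are integers.

An *input* is a stimulus-context pair. Its correct response is $X$ if $q_{ac}=1$ and $Y$ otherwise. The learner is not told the categories, types, or profiles. The task of [1] has $k=l=2$ and $n=4$.

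For $\mathbf y,\bar{\mathbf y}\in\mathbb R^l$, define
$$d(\mathbf y,\bar{\mathbf y})=\sum_c\nu_c(y_c+\bar y_c-2y_c\bar y_c),\qquad \|\mathbf y\|_\nu^2=\sum_c\nu_cy_c^2 .$$
The function $d$ is affine in each argument, and
$$d(\mathbf y,\bar{\mathbf y})=\tfrac12d(\mathbf y,\mathbf y)+\tfrac12d(\bar{\mathbf y},\bar{\mathbf y})+\|\mathbf y-\bar{\mathbf y}\|_\nu^2. \tag{1}$$
Put $D_{ab}=d(\mathbf q_a,\mathbf q_b)=\|\mathbf q_a-\mathbf q_b\|_\nu^2$, $\delta=\min_{a\ne b}D_{ab}$, and $\rho_*=\min_a\rho_a$. On $[0,1]^l$ we have $d(\mathbf q_a,\mathbf y)+d(\mathbf q_b,\mathbf y)\ge D_{ab}$.

### B. Neural circuit model

We use the circuit of [1]. It has $m$ hidden neurons and matrices $\mathbf W_1,\dots,\mathbf W_m\in[0,1]^{m\times2n}$, with one column for each stimulus and each context. On stimulus $j_1$ and context $j_2$, the neurons that spike are
$$i_1=\arg\max_i\{W_1(i,j_1)+\omega_{1,i}\},\qquad i_2=\arg\max_i\{W_{i_1}(i,j_2)+\omega_{2,i}\}.$$
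The noise terms are independent and uniform on $[0,U)$. The response is $X$ if $i_2=m-1$ and $Y$ if $i_2=m$. A wrong or missing response is an *error*.

A state of the weights is *optimal* if no input can cause an error and no update changes it. Different categories must then use different neurons $i_1$, so $m\ge k$ is necessary.

**Assumption 1** *Inputs are sampled independently and uniformly. The stepsize is $\alpha=1/K$ for an integer $K\ge2$, and $0<U\le\alpha$.*

Under both algorithms below, each column has at most one nonzero entry, a multiple of $\alpha$. That entry always wins the competition. In a zero column the winner is uniformly random.

### C. Learning algorithms

**Algorithm 1** (from [1]). Start from zero weights. After a correct response, add $\alpha$ to $W_1(i_1,j_1)$ and $W_{i_1}(i_2,j_2)$. After an error, subtract $\alpha$ from both active columns. Project the weights onto $[0,1]$.

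**Algorithm 2** (parameters $\alpha$ and $w,\eta\in(0,1)$).

*Initialization:* Set the stimulus columns to zero. In each context column of each matrix, place a single 1 in row $m-1$ or row $m$, by an independent fair coin.

*On each trial:*

1. Run the circuit. The trial is *plastic* if $W_1(i_1,j_1)>0$. Otherwise it is plastic with probability $w$.
2. If the trial is plastic and the response is correct, set $W_1(i_1,j_1)=1$.
3. If the trial is plastic and the response is wrong, subtract $\alpha$ from column $j_1$ of $\mathbf W_1$ and project onto $[0,1]$. Also, with probability $\eta$, *exchange* entries $m-1$ and $m$ of column $j_2$ of $\mathbf W_{i_1}$.

The three changes are these. Potentiation saturates at once, while depression remains gradual. Spikes caused by noise alone rarely induce plasticity. Context synapses are binary and change rarely, after errors: the synapse onto the response neuron that fired is depressed, and the one onto the silent response neuron is potentiated. Only the two active columns are read or changed.

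## III. Main Results

Throughout this section the rule and $m\ge k$ are fixed, and we run Algorithm 2 under Assumption 1. We choose $K$ large, then an auxiliary radius $r$ small, then $w$ small, and then $\eta$ small. Finally, $n\to\infty$.

### A. The Markov chain and its drift

Let trials arrive as a Poisson process of rate $n$, so that each stimulus is shown at rate one. A stimulus is in state $0$ if its column is zero. It is in state $(h,j)$ if its nonzero entry lies in row $h$ and equals $j/K$. We identify $(h,0)$ with $0$.

Let $\mathbf z_a$ be the empirical distribution of these states in category $a$. Let $y_{hc}$ be the fraction of contexts of type $c$ for which $\mathbf W_h$ selects $X$. A stimulus of category $a$ routed through neuron $h$ causes an error with probability
$$\varepsilon_{ah}=d(\mathbf q_a,\mathbf y_h).$$
We write $e_a=\min_h\varepsilon_{ah}$.

The pair $\mathbf x=(\mathbf z,\mathbf y)$ is a *density-dependent Markov chain* on a polytope. This means that, for $\boldsymbol\xi$ in a fixed finite set, it jumps by $\boldsymbol\xi/n$ at rate $n\beta_{\boldsymbol\xi}(\mathbf x)$, where $\beta_{\boldsymbol\xi}$ is a polynomial. Its *drift* $F=\sum\beta_{\boldsymbol\xi}\boldsymbol\xi$ is given by
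$$\dot{\mathbf z}_a=\mathbf Q_a(\mathbf y)'\mathbf z_a,\qquad \dot{\mathbf y}_h=\eta\sum_a\rho_as_{ah}(\mathbf q_a-\mathbf y_h),\qquad s_{ah}=\frac wmz_a(0)+\sum_{j=1}^Kz_a(h,j).$$
The generator $\mathbf Q_a$ has the transitions

- $0\to(h,K)$ at rate $(w/m)(1-\varepsilon_{ah})$,
- $(h,j)\to(h,K)$ at rate $1-\varepsilon_{ah}$,
- $(h,j)\to(h,j-1)$ at rate $\varepsilon_{ah}$.

When all $\varepsilon_{ah}>0$, its unique stationary distribution satisfies $\pi_a(h,j)=(w/m)\pi_a(0)(1-\varepsilon_{ah})\varepsilon_{ah}^{-j}$. Put $\Lambda=m(1-w)/w$. Substituting $\mathbf z=\boldsymbol\pi(\mathbf y)$ gives $\dot{\mathbf y}=(\eta/\Lambda)\mathbf v(\mathbf y)$, where
$$\mathbf v_h(\mathbf y)=\sum_a\rho_a\phi_a\varepsilon_{ah}^{-K}(\mathbf q_a-\mathbf y_h),\qquad \phi_a=\frac{\Lambda}{\Lambda+\sum_h\varepsilon_{ah}^{-K}}. \tag{2}$$
Each category thus attracts the neurons that already serve it well. Once one neuron serves it very well, $\phi_a$ is small and the category releases the other neurons.

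### B. Leaving saddles

**Definition 2** *A $\theta$-solution of a vector field $F$ is a Lipschitz path, of any duration, with $\|\dot{\mathbf x}-F(\mathbf x)\|\le\theta$ almost everywhere. On a compact set $\mathcal K$, the field* concentrates *on a finite set $\mathcal E$ if the following holds. For every $\sigma>0$ there are $\theta>0$ and $L<\infty$ such that every $\theta$-solution in $\mathcal K$ spends total time at most $L$ outside the $\sigma$-neighborhood of $\mathcal E$.*

*A matrix is* hyperbolic *if it has no eigenvalue on the imaginary axis. A* saddle *is a zero of $F$ whose Jacobian is hyperbolic and has an eigenvalue with positive real part. The field is* unstable on $\mathcal K$ *if it concentrates on a finite, possibly empty, set of saddles in $\mathcal K$.*

These properties are preserved by smooth changes of coordinates and constant rescalings of time. We will use the inertia theorem [16]: a real matrix $\mathbf J$ is hyperbolic if and only if $\mathbf S\mathbf J+\mathbf J'\mathbf S$ is positive definite for some symmetric $\mathbf S$. In that case $\mathbf S$ has as many positive eigenvalues as $\mathbf J$ has in the right half-plane.

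**Lemma 3** *Suppose that a smooth field $F$ has a finite set $\mathcal E$ of zeros in $\mathcal K$, and that $\nabla V'F>0$ on $\mathcal K\setminus\mathcal E$ for a smooth function $V$. Then $F$ concentrates on $\mathcal E$.*

*Proof:* Fix $\sigma$. There are $\tau,\kappa>0$ such that, for small $\theta$, any piece of a $\theta$-solution that lasts time $\tau$ and starts outside the $\sigma$-neighborhood raises $V$ by at least $\kappa$. Choose a smooth function $\chi$ whose derivative lies in $[0,1]$, vanishes near $V(\mathcal E)$, and equals 1 outside a set of measure $\kappa/2$. For small $\theta$, the bounded function $\chi(V)$ is nondecreasing along $\theta$-solutions. It gains at least $\kappa/2$ on each such piece, so the number of disjoint pieces is bounded. ■

**Lemma 4** *For small $\mu>0$, let $F_\mu$ be a smooth field on a compact set $\mathcal K_\mu$. Let the coordinates be split into two blocks, one of which may be absent. Suppose that a finite set $\mathcal E_0$ has the following properties.*

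*(a) For every $\sigma>0$ and all sufficiently small $\mu$, there are $\theta$ and $L$ such that $\theta$-solutions in $\mathcal K_\mu$ spend time at most $L$ outside the $\sigma$-neighborhood of $\mathcal E_0$.*

*(b) For each $\mathbf x^*\in\mathcal E_0$, as $\mu\to0$ and $\mathbf x\in\mathcal K_\mu$ tends to $\mathbf x^*$, the Jacobian has the form*
$$\mathbf J=\begin{bmatrix}\mathbf A_1+o(1)&O(\mu)\\O(\mu)&\mu(\mathbf A_2+o(1))\end{bmatrix},$$
*where $\mathbf A_1,\mathbf A_2$ are hyperbolic and at least one has an eigenvalue with positive real part.*

*Then $F_\mu$ is unstable on $\mathcal K_\mu$ for all small $\mu$.*

*Proof:* Choose symmetric $\mathbf S_i$ with $\mathbf S_i\mathbf A_i+\mathbf A_i'\mathbf S_i\succeq2\mathbf I$, and let $\mathbf S=\operatorname{diag}(\mathbf S_1,\mathbf S_2)$. There is a fixed $\sigma$ such that, in the closed $\sigma$-ball about $\mathbf x^*$ and for small $\mu$,
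$$\boldsymbol\xi'(\mathbf S\mathbf J+\mathbf J'\mathbf S)\boldsymbol\xi\ge\|\boldsymbol\xi_1\|^2+\mu\|\boldsymbol\xi_2\|^2-C\mu\|\boldsymbol\xi_1\|\|\boldsymbol\xi_2\|>0\qquad(\boldsymbol\xi\ne\mathbf 0).$$
Every zero in this part of $\mathcal K_\mu$ is therefore a saddle, and there are finitely many. Lemma 3 applies there with $V=F_\mu'\mathbf SF_\mu$.

Take the balls disjoint. By (a), a $\theta$-solution spends bounded time outside the $\sigma/2$-balls. Its speed is bounded, so only boundedly many of its stays in the $\sigma$-balls reach a $\sigma/2$-ball. Apply Lemma 3 to each of these stays. ■

**Lemma 5** *Let $\mathbf x^*$ be a saddle of the drift of a density-dependent chain. Suppose that some $\boldsymbol\xi$ with $\beta_{\boldsymbol\xi}(\mathbf x^*)>0$ lies outside the stable subspace. Then there is a ball about $\mathbf x^*$ that the chain leaves within time $C\log n$ with probability at least $1-1/n$, for large $n$ and from any initial state.*

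*Proof:* Choose positive definite quadratic forms $S_u$ and $S_s$ in the unstable and stable components, respectively increasing and decreasing strictly along the linearized flow. For large $M$, the form $S=MS_u-S_s$ satisfies $\sum\beta_{\boldsymbol\xi}(\mathbf x^*)S(\boldsymbol\xi)>0$.

Put $s=nS(\mathbf x-\mathbf x^*)$ and $N=1+n\|\mathbf x-\mathbf x^*\|^2$, and let $\mathcal L$ be the generator of the chain. In a small ball,
$$\mathcal Ls=n\nabla S(\mathbf x-\mathbf x^*)'F(\mathbf x)+\sum\beta_{\boldsymbol\xi}(\mathbf x)S(\boldsymbol\xi)\ge\kappa N .$$
Moreover, $|s|\le CN$, the jumps of $s$ are bounded, and their squares accumulate at rate at most $CN$.

Let $\psi(s)=\sqrt{s^2+R^2}-s$. Then $\psi_s=-\psi/\sqrt{s^2+R^2}$ and $0<\psi_{ss}\le2|\psi_s|/R$. For large fixed $R$, Taylor's formula gives
$$\mathcal L\psi\le-|\psi_s|(\kappa-C/R)N\le-\kappa_1\psi$$
for some $\kappa_1>0$. Since $1/(Cn)\le\psi\le Cn$, the probability of remaining in the ball until time $t$ is at most $Cn^2e^{-\kappa_1t}$. ■

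### C. Dynamics of the context columns

We first exclude degenerate equilibria, including those of symmetric rules. The proof uses reduction modulo a prime to obtain transversality, an idea that goes back to Gleason in complex dynamics (see [15]). Related questions about inverse-power potentials with large exponents are studied in [18].

**Lemma 6** *For all sufficiently large $K$ the following holds. Let $\mathcal A$ be a nonempty set of categories and $\mathbf D=(D_{ab})_{a,b\in\mathcal A}$. If a positive vector $\mathbf x$ satisfies*
$$x_au_a^K=\rho_a\quad(a\in\mathcal A),\qquad \mathbf u=\mathbf D\mathbf x,$$
*then $\mathbf I+K\operatorname{diag}(x_a/u_a)\mathbf D$ is invertible.*

*Proof:* There is no solution if $|\mathcal A|=1$, so let $|\mathcal A|\ge2$. The set of real $K$ for which the claim fails is definable in the real exponential field. By Wilkie's theorem [17], every such set is a finite union of points and intervals. It therefore suffices to treat large primes $K=p$.

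Extend the $p$-adic absolute value to a non-Archimedean absolute value $|\cdot|_p$ on $\mathbb R$. For large $p$, all nonzero minors of $\mathbf D$ and all nonempty partial sums of the $\rho_a$ have absolute value one. Let $R=\max_a|x_a|_p$.

If $R\le1$, then $|u_a|_p\le1$, and the equations force $|x_a|_p=|u_a|_p=1$. The matrix then reduces to the identity in the residue field, so it is invertible.

Suppose that $R>1$, and let $\mathcal F=\{a:|x_a|_p=R\}$. For $a\in\mathcal F$ we have $|u_a|_p=R^{-1/p}$. If $\mathcal F=\{a\}$, then $|u_b|_p=R$ and $|x_b|_p=R^{-p}$ for all $b\ne a$. This gives $|u_a|_p\le R^{-p}$, a contradiction. Hence $|\mathcal F|\ge2$.

Let $\mathbf D_{\mathcal F}$ be the principal submatrix on $\mathcal F$. We claim that $\mathbf u_{\mathcal F}$ lies in its real column space. Let $\mathbf D_{\mathcal F}\boldsymbol\xi=\mathbf 0$. If $\sum\xi_a\neq0$, normalize the sum to one and put $\mathbf y=\sum\xi_a\mathbf q_a$. Then $d(\mathbf q_a,\mathbf y)=0$ on $\mathcal F$, so $d(\mathbf y,\mathbf y)=0$. By (1), $\mathbf y=\mathbf q_a$ for every $a\in\mathcal F$, which is impossible. Thus $\sum\xi_a=0$, and $0=\boldsymbol\xi'\mathbf D_{\mathcal F}\boldsymbol\xi=-2\|\sum\xi_a\mathbf q_a\|_\nu^2$. Since $d$ is affine, $\sum_a\xi_aD_{ab}=0$ for every $b\in\mathcal A$. Hence $\boldsymbol\xi'\mathbf u_{\mathcal F}=0$, which proves the claim.

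Fix $t=u_{a_0}$ with $a_0\in\mathcal F$, and let $\bar u_a\ne0$ be the residue of $u_a/t$ for $a\in\mathcal F$. By the claim and Cramer's rule, applied to a largest nonzero minor, $\bar{\mathbf u}$ lies in the column space of $\mathbf D_{\mathcal F}$ over the residue field.

Now reduce the rows of $t^p\mathbf u=\mathbf D(t^p\mathbf x)$ indexed by $\mathcal F$. This gives $\sum_{b\in\mathcal F}D_{ab}\rho_b\bar u_b^{-p}=0$. The residues of $D_{ab}$ and $\rho_b$ lie in $\mathbb F_p$, so this sum is the $p$th power of $\sum_{b\in\mathcal F}D_{ab}\rho_b/\bar u_b$. Thus $(\rho_b/\bar u_b)$ lies in the kernel of the symmetric matrix $\mathbf D_{\mathcal F}$. Pairing it with $\bar{\mathbf u}$ gives $\sum_{b\in\mathcal F}\rho_b=0$ in the residue field, a contradiction. ■

From now on, $K>l$ is large enough for Lemma 6. The next lemma describes a single neuron attracted by a set $\mathcal A$ of categories.

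**Lemma 7** *For every nonempty $\mathcal A$ and every $r>0$, the field*
$$H(\mathbf y)=\sum_{a\in\mathcal A}\rho_a\,d(\mathbf q_a,\mathbf y)^{-K}(\mathbf q_a-\mathbf y)$$
*is unstable on $\{\mathbf y\in[0,1]^l:d(\mathbf q_a,\mathbf y)\ge r\text{ for all }a\in\mathcal A\}$.*

*Proof:* Write
$$\varepsilon_a=d(\mathbf q_a,\mathbf y),\qquad N=\sum\rho_a\varepsilon_a^{-K},\qquad p_a=\rho_a\varepsilon_a^{-K}/N,\qquad\bar{\mathbf y}=\sum p_a\mathbf q_a .$$
Then $H=N(\bar{\mathbf y}-\mathbf y)$. Define
$$\Phi=\sum\rho_a\varepsilon_a^{1-K}=N\,d(\mathbf y,\bar{\mathbf y}),\qquad V=\Phi^{2/(K-1)}d(\mathbf y,\mathbf y).$$
Differentiating, and using (1) with the arithmetic-geometric mean inequality, we obtain
$$\nabla V'H=2N\Phi^{\frac2{K-1}}\left[d(\mathbf y,\bar{\mathbf y})-\frac{d(\mathbf y,\mathbf y)\,d(\bar{\mathbf y},\bar{\mathbf y})}{d(\mathbf y,\bar{\mathbf y})}\right]\ge2N\Phi^{\frac2{K-1}}\|\mathbf y-\bar{\mathbf y}\|_\nu^2. \tag{3}$$
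This holds wherever all $\varepsilon_a>0$ and $d(\mathbf y,\mathbf y)\ge0$. In particular it holds in a full neighborhood of each zero, since $d(\mathbf y,\mathbf y)=\sum p_a\varepsilon_a\ge r$ at a zero.

At a zero, $\mathbf y=\bar{\mathbf y}$ and $\boldsymbol\varepsilon=\mathbf D\mathbf p$, and the Jacobian is
$$\mathbf J=-N\Big[\mathbf I+K\sum_a\frac{p_a}{\varepsilon_a}(\mathbf q_a-\mathbf y)\nabla\varepsilon_a'\Big].$$
Since $\nabla\varepsilon_a'(\mathbf q_a-\mathbf y)=-\varepsilon_a$, its trace is $N(K-l)>0$.

Suppose that $\mathbf J\boldsymbol\xi=\mathbf 0$. Then $\boldsymbol\xi=\sum g_a(\mathbf q_a-\mathbf y)$ with $g_a=-Kp_a\nabla\varepsilon_a'\boldsymbol\xi/\varepsilon_a$. Put $s=\sum g_a$ and $\tilde{\mathbf g}=\mathbf g-s\mathbf p$. The entries of $\tilde{\mathbf g}$ sum to zero and $\boldsymbol\xi=\sum\tilde g_a\mathbf q_a$, so $\nabla\varepsilon_a'\boldsymbol\xi=(\mathbf D\tilde{\mathbf g})_a$. The matrix $\mathbf M=\operatorname{diag}(p_a/\varepsilon_a)\mathbf D$ satisfies $\mathbf M\mathbf p=\mathbf p$, and therefore
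$$(\mathbf I+K\mathbf M)\Big(\tilde{\mathbf g}+\frac{s}{K+1}\mathbf p\Big)=\mathbf 0 .$$
Lemma 6, with $\mathbf x=N^{1/(K+1)}\mathbf p$, shows that the second factor vanishes. Summing its entries gives $s=0$, and so $\boldsymbol\xi=\mathbf 0$.

Thus $\mathbf J$ is invertible, and the zeros are finite in number. Expanding (3) at a zero shows that $\nabla V=\mathbf 0$ there and that $(\nabla^2V)\mathbf J+\mathbf J'(\nabla^2V)$ is positive definite. Hence $\mathbf J$ is hyperbolic. Its trace is positive, so the zero is a saddle. Lemma 3 completes the proof. ■

Several neurons may arrive at the same category. The next lemma shows that sharing a category is also unstable.

**Lemma 8** *Let $\lambda$ be a linear function on $\mathbb R^l$, let $\lambda(\boldsymbol\gamma)>0$ and $\rho>0$, and write $\lambda_h=\lambda(\boldsymbol\zeta_h)$. On any compact set where all $\lambda_h>0$, the field*
$$G_h(\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_g)=\boldsymbol\gamma-\rho\,\boldsymbol\zeta_h\frac{\lambda_h^{-K}}{\sum_i\lambda_i^{-K}},\qquad h=1,\dots,g,$$
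*concentrates on the point where all $\boldsymbol\zeta_h=g\boldsymbol\gamma/\rho$. The Jacobian there is hyperbolic, and the point is a saddle if $g\ge2$.*

*Proof:* Along a $\theta$-solution, a positive difference $\lambda_h-\lambda_i$ has derivative
$$\rho\,\frac{\lambda_i^{1-K}-\lambda_h^{1-K}}{\sum_j\lambda_j^{-K}}+O(\theta)\ge\kappa(\lambda_h-\lambda_i)-C\theta .$$
Given $\sigma$, take $\theta$ small. A difference that exceeds $\sigma$ then grows exponentially, which by compactness can happen only in a final interval of bounded length. Before that interval, $\dot{\boldsymbol\zeta}_h=\boldsymbol\gamma-\rho\boldsymbol\zeta_h/g+O(\sigma+\theta)$. This proves concentration.

The Jacobian at the point is $(\rho/g)(K\mathbf P-\mathbf I)$, where
$$(\mathbf P\boldsymbol\xi)_h=\frac{\boldsymbol\gamma}{\lambda(\boldsymbol\gamma)}\Big(\lambda(\boldsymbol\xi_h)-\frac1g\sum_i\lambda(\boldsymbol\xi_i)\Big).$$
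The map $\mathbf P$ is a projection of rank $g-1$, which gives the remaining claims. ■

We now combine these two descriptions. Put $\kappa_0=\rho_*\delta/4$ and
$$\mathcal Y=\Big\{\mathbf y\in[0,1]^{ml}:\ \min_{a,h}\varepsilon_{ah}\ge\frac{\kappa_0}{4\Lambda},\ \ \max_ae_a\ge r\Big\}.$$
In $\mathcal Y$, some category still lacks a neuron that serves it well.

**Lemma 9** *For every sufficiently small $r$ and all sufficiently large $\Lambda$, the field $\mathbf v$ is unstable on $\mathcal Y$.*

*Proof:* Let $C_0=(2/\delta)^K$. Take $r\le\delta/4$ with $\rho_*r^{1-K}\ge2(C_0+2)$, and take $\Lambda\ge mr^{-K}$. Along $\mathbf v$,
$$\dot\varepsilon_{ah}=-\rho_a\phi_a\varepsilon_{ah}^{1-K}+P_{ah},\qquad P_{ah}=\sum_{b\ne a}\rho_b\phi_b\varepsilon_{bh}^{-K}(D_{ab}-\varepsilon_{ah}).$$
If $\varepsilon_{ah}<r$, then $\varepsilon_{bh}\ge\delta/2$ for all $b\ne a$. Some $b\ne a$ also has $e_b\ge r$, and hence $\phi_b\ge1/2$. Therefore
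$$\kappa_0\le P_{ah}\le C_0\qquad\text{whenever }\varepsilon_{ah}<r. \tag{4}$$

*Step 1: sorting the neurons.* Consider a $\theta$-solution with $\theta\le\kappa_0/4$. We have $\phi_a\ge\min\{1/2,\Lambda e_a^K/(2m)\}$. With $C_1=2m(C_0+2)/\rho_*$, it follows that $\dot e_a\le-1$ whenever $C_1/\Lambda<e_a<r$. So $e_a$ crosses this range at most once, downward and in bounded time. Call category $a$ *free* if $e_a\ge r$, and *captured* if $e_a\le C_1/\Lambda$.

A captured category has $\phi_a\le\Lambda e_a^K\le C_1^K\Lambda^{1-K}$. Choose $C_2\ge C_1$ with $C_1^KC_2^{1-K}\le\kappa_0/2$. By (4), $\dot\varepsilon_{ah}\ge\kappa_0/4$ whenever $a$ is captured and $C_2/\Lambda<\varepsilon_{ah}<r$. After capture, each $\varepsilon_{ah}$ therefore crosses this range at most once, upward and in bounded time.

Delete these boundedly many crossing intervals. On each remaining interval the following arrangement is constant:

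- There is a nonempty set $\mathcal A$ of free categories.
- Every other category $a$ has a nonempty *group* of neurons with $\varepsilon_{ah}\le C_2/\Lambda$. The groups are disjoint.
- The remaining neurons are *searching*: they have $\varepsilon_{ah}\ge r$ for all $a$.

There are at most $k-1<m$ groups. Hence some neuron is searching, or some group has at least two members. It suffices to prove instability on the compact set defined by each arrangement.

*Step 2: rescaling.* Put $\mu=1/\Lambda$. For $h$ in the group of $a$, let $\boldsymbol\zeta_h=\Lambda(\mathbf y_h-\mathbf q_a)$ and $\lambda_h=\Lambda\varepsilon_{ah}$. Then $\lambda_h$ is a linear function of $\boldsymbol\zeta_h$ with values in $[\kappa_0/4,C_2]$, and $\boldsymbol\zeta_h$ is bounded uniformly in $\mu$. Free categories have $\phi_a=1+O(\mu)$. Captured ones have
$$\phi_a=\frac{\mu^{K-1}}{\sum_{h\text{ in the group of }a}\lambda_h^{-K}+O(\mu)} .$$
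In the time variable $\Lambda t$, the field (2) becomes
$$\dot{\boldsymbol\zeta}_h=G_h+O(\mu)\quad\text{in a group},\qquad \dot{\mathbf y}_h=\mu\big(H(\mathbf y_h)+O(\mu)\big)\quad\text{for searching }h.$$
Here the group of $a$ has $\rho=\rho_a$ and $\boldsymbol\gamma=\sum_{b\in\mathcal A}\rho_bD_{ab}^{-K}(\mathbf q_b-\mathbf q_a)$, so $\lambda(\boldsymbol\gamma)=\sum_{b\in\mathcal A}\rho_bD_{ab}^{1-K}>0$. Each remainder is $\mu$ times a function that is smooth up to $\mu=0$.

Let $\mathcal E_0$ be the product of the finite sets given by Lemmas 7 and 8. Applying those lemmas to each searching neuron and each group verifies (a) of Lemma 4. They also verify (b), because there is a searching neuron or a group with at least two members. Lemma 4 completes the proof. ■

### D. Convergence

**Lemma 10** *Let $r$ and $\Lambda$ be as in Lemma 9, and let $\eta$ be sufficiently small. With probability tending to one, within time $C\log n$ the chain reaches a state with $e_a\le2r$ for all $a$.*

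*Proof:* The martingale $\mathbf x(t)-\mathbf x(0)-\int_0^tF(\mathbf x)$ has variance $O(t/n)$. By Doob's inequality, with probability $1-o(1)$ it stays below $n^{-1/3}$ until time $\log^2n+1$. On this event, the average of $\mathbf x$ over $[t,t+n^{-1/6}]$ is an $O(n^{-1/6})$-solution of $F$ and lies within $O(n^{-1/6})$ of $\mathbf x(t)$.

We follow this averaged path until the time $T$ at which $\max_ae_a\le r$, or until time $\log^2n$ if that is earlier. With probability $1-o(1)$, all $\varepsilon_{ah}$ start at $1/2+o(1)$. In this proof, constants in $O(\eta)$ terms do not depend on $\eta$.

*Step 1: the stimulus columns track their equilibrium.* Let $\mathbf u=\mathbf z-\boldsymbol\pi(\mathbf y)$. While $\mathbf y\in\mathcal Y$, we have $\dot{\mathbf u}_a=\mathbf Q_a(\mathbf y)'\mathbf u_a+O(\eta)$. From any state, the time-varying chain with generator $\mathbf Q_a(\mathbf y(t))$ is at $0$ one unit of time later with probability bounded below. It therefore contracts vectors of sum zero at a uniform exponential rate.

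Hence $\|\mathbf u\|\le C_3\eta$ after a time $O(\log(1/\eta))$, during which $\mathbf y$ moves by only $O(\eta\log(1/\eta))$. From then on,
$$\dot{\mathbf y}=(\eta/\Lambda)\big(\mathbf v(\mathbf y)+O(\eta)\big). \tag{5}$$
Since $\phi_a\varepsilon_{ah}^{-K}\le\Lambda$, (4) shows that $\varepsilon_{ah}$ increases whenever $\varepsilon_{ah}\le\kappa_0/(2\Lambda)$. So the path remains until time $T$ in the set $\mathcal K_\eta$ of states with $\mathbf y\in\mathcal Y$ and $\|\mathbf u\|\le C_3\eta$.

*Step 2: $F$ is unstable on $\mathcal K_\eta$.* Apply Lemma 4 in the coordinates $(\mathbf u,\mathbf y)$, with $\mu=\eta$. Let $\mathcal E_0$ consist of the points $(\mathbf 0,\mathbf y^*)$, where $\mathbf y^*$ is a saddle from Lemma 9. Condition (a) follows from (5) and Lemma 9.

For (b), the matrix $\mathbf A_1$ is formed by the $\mathbf Q_a(\mathbf y^*)'$ acting on vectors of sum zero, so it is stable. The matrix $\mathbf A_2$ is the Jacobian of $\mathbf v/\Lambda$ at $\mathbf y^*$. The off-diagonal blocks are $O(\eta)$ because $\|\mathbf u\|\le C_3\eta$.

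*Step 3: the noise excites each saddle.* At a zero of $F$ in $\mathcal K_\eta$, we have $\mathbf u=\mathbf 0$, and each $\mathbf y_h$ is a convex combination of all the profiles with positive weights. Thus $0<\varepsilon_{ah}<1$, and every transition of a stimulus column without an exchange has positive rate. An exchange at $(h,c)$ also has positive rate, unless $q_{ac}$ is the same for all $a$.

These jumps span all directions except the coordinates $y_{hc}$ of such constant types. Those coordinates decay under the linearized flow, so they vanish on the unstable subspace. Hence Lemma 5 applies at every saddle.

*Step 4: the time bound.* Apply Lemma 5 at each integer time up to $\log^2n$. With probability $1-o(1)$, no stay in one of its balls during this period lasts longer than $C\log n+1$. Take these balls to have radius $3\sigma$ and to be disjoint.

By Step 2, the averaged path spends bounded time outside the $\sigma$-balls before $T$. Only boundedly many of its stays in the $2\sigma$-balls reach a $\sigma$-ball, and during each of these the chain is in the $3\sigma$-ball. Therefore $T=O(\log n)$. ■

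The remaining errors are controlled directly, without a fluid limit.

**Lemma 11** *Let $r$ be sufficiently small, depending only on the rule, $m$, and $K$, and let $\eta$ be sufficiently small. Start from any state with $e_a\le2r$ for all $a$. With probability tending to one, uniformly in the starting state, the algorithm makes at most $n\log n$ further errors and reaches an optimal state. If $m=k$, it does so within time $C\log n$.*

*Proof:* For each category $a$, fix a *home* neuron $h(a)$ with $\varepsilon_{a,h(a)}\le2r$. The homes are distinct for small $r$. Call the other neurons *spare*.

Let $B_j$ be three times the expected number of trials for a column to fall from level $j$ to $0$, when errors occur independently with probability $\delta/4$. Then $0=B_0<\dots<B_K$, and
$$\varepsilon B_{j-1}+(1-\varepsilon)B_K-B_j\le-3\qquad(\varepsilon\ge\delta/4,\ j\ge1). \tag{6}$$
Put $A=2m(2+B_K)$. We require
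$$3kr\le\delta/2,\qquad 3kr(A+\tfrac12)\le\tfrac14,\qquad \eta(A+B_K)\le kr/2,\qquad 8\eta B_K\le\delta .$$

*Step 1: the homes persist.* Give each stimulus of category $a$ a cost. It is $0$ in state $(h(a),K)$ and $1/2$ in state $(h(a),K-1)$. It is $A+B_j$ in state $(h(b),j)$ with $b\ne a$, and $A$ in all other states. Define
$$\Psi=n\sum_a\varepsilon_{a,h(a)}+\eta\cdot(\text{total cost}).$$
The first term counts the wrong context columns in the homes. Initially $\Psi\le5krn/2$. Stop the process if $\Psi>3krn$. Until then, a category has error probability at most $3kr$ at its own home and at least $\delta/2$ at any other home.

Call a plastic trial *counted* unless it is a success in state $(h(a),K)$ or the stimulus is potentiated at a spare neuron. Only counted trials change $\Psi$. Given the state of the stimulus, the expected change on a counted trial is at most $\eta$ times the following bound.

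| State of the stimulus | Bound |
|---|---|
| Own home, level $K$ (an error) | $-1+1/2$ |
| Own home, level $K-1$ | $3krA-(1-3kr)/2$ |
| Own home, lower positive level | $-A/2$ |
| Another home | $1-3$, by (6) |
| Zero column | $-A/(2m)+1+B_K$ |

Every entry is at most $-1/4$. So the expected number of counted trials before stopping is $O(n)$. The increments are bounded, so $e^{\kappa\Psi}$ is a supermartingale for small $\kappa$. The probability of ever stopping is therefore exponentially small in $n$.

*Step 2: the other errors.* The expected number of nonplastic trials is $(1-w)/w$ times that of plastic trials from zero columns, and hence is $O(n)$. It remains to count errors of stimuli potentiated at spare neurons.

Let $\chi$ equal 0 on $[0,\delta/4]$, equal 1 on $[\delta/2,1]$, and be linear in between. Define
$$\tilde\Psi=\sum_{h\text{ spare}}\Big[n\min_a\varepsilon_{ah}+\eta\sum_{a}\sum_{j\ge1}n\rho_az_a(h,j)\,\chi(\varepsilon_{ah})B_j\Big].$$
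An exchange at $h$ changes the first term in the bracket by at most 1, and the second by at most $4\eta B_K/\delta\le1/2$.

Consider a trial in state $(h,j)$ with $h$ spare, and write $\varepsilon=\varepsilon_{ah}$. If $\varepsilon\ge\delta/2$, then (6) bounds the expected change in $\tilde\Psi$ by $-3\eta+3\eta\varepsilon/2$. If $\varepsilon<\delta/2$, then $a$ attains the minimum, so an exchange lowers the first term by 1. In that case the change of level has a nonpositive expected effect, by (6) and the choice of $\chi$. In both cases the expected change is at most $-\eta\varepsilon/2$.

Any other trial that changes $\tilde\Psi$ is counted and changes it by $O(1)$. Since $0\le\tilde\Psi\le Cn$, the expected number of errors of this kind is $O(n)$.

By Markov's inequality, with probability $1-o(1)$ there are at most $n\log n$ errors in all. The weights form a finite Markov chain, so on this event they enter a recurrent class in which no error is possible. No stimulus column is zero in such a class, because it could then select a neuron that serves another category. All stimulus columns therefore saturate, and the state becomes optimal.

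*Step 3: the case $m=k$.* There are now no spare neurons. A stimulus outside state $(h(a),K)$ produces counted trials at rate at least $w$. A stimulus in that state produces them at rate $\varepsilon_{a,h(a)}$. The total rate is thus at least $\kappa\Psi$, and Step 1 gives
$$E[\Psi(t);\text{ not stopped}]\le Cne^{-\kappa t}.$$
If $\Psi<\eta/2$, then $\Psi=0$ and the state is optimal. Markov's inequality completes the proof. ■

We can now state the main result.

**Theorem 12** *Fix any rule with $k$ categories and any $m\ge k$, and let Assumption 1 hold. For every sufficiently large $K$, every sufficiently small $w$ (given $K$), and every sufficiently small $\eta$ (given $K$ and $w$), there is a constant $C$ such that the following statements hold with probability tending to one as $n\to\infty$.*

*(i) Algorithm 2 reaches an optimal state and makes at most $Cn\log n$ errors in total. In particular, all but $Cn\log n$ of the $n^2$ inputs are answered correctly the first time they are shown.*

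*(ii) If $m=k$, it reaches an optimal state within $Cn\log n$ trials. It is then correct on all $n^2$ inputs, having seen a fraction $O(\log n/n)$ of them.*

*Proof:* Choose $r$ small enough for Lemmas 9 and 11. Small $w$ corresponds to large $\Lambda$. Apply Lemma 10, and then apply Lemma 11 at the first time when all $e_a\le2r$. With probability $1-o(1)$, a period of length $C\log n$ contains at most $2Cn\log n$ trials. ■

The parameters can be made independent of the rule at an arbitrarily small cost in the rate.

**Corollary 13** *Let $\varphi(n)\to\infty$ arbitrarily slowly. There are parameters $K_n,w_n,\eta_n$, depending only on $\varphi$ and $n$, such that under Assumption 1 the conclusions of Theorem 12 hold for every fixed rule and every fixed $m\ge k$, with $C$ replaced by $\varphi(n)$.*

*Proof:* Enumerate the countably many pairs consisting of a rule and a value of $m$. Theorem 12 gives parameters and a constant $C_i$ that serve the first $i$ pairs simultaneously. Choose an increasing sequence $n_i$ such that, for $n\ge n_i$, we have $\varphi(n)\ge C_i$ and each of the $i$ failure probabilities is at most $1/i$. Use the $i$th parameters when $n_i\le n<n_{i+1}$. ■

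**Remark 14** *The order in Theorem 12(ii) is optimal among all learners, even those that know the rule and the context types. Assign the stimuli to categories uniformly at random. After $\frac12n\log n$ trials, the number of stimuli never shown in each category tends to infinity in probability. Given the observations, all rearrangements of categories among these stimuli are equally likely, and they define different tasks. So the probability of being correct on every input tends to zero.*

## IV. A Lower Bound for the Original Algorithm

The *matching rule* has $k=l=10$, uniform proportions, and $q_{ac}=1$ exactly when $a=c$. Always answering $Y$ achieves accuracy $0.9$, where *accuracy* is the probability of a correct response to a uniform input. With $m=10$, Theorem 12 shows that Algorithm 2 learns this rule in $O(n\log n)$ trials.

**Theorem 15** *Run Algorithm 1 on the matching rule with $m=10$ under Assumption 1. For every integer $K\ge2$ there is $\kappa>0$ such that, for large $n$ and with probability at least $1-e^{-\kappa n}$, the accuracy stays below $0.91$ throughout the first $e^{\kappa n}$ trials.*

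*Proof:* Stimulus columns have the states $0$ and $(h,j)$ as before. A context column has a state in $\{-K,\dots,K\}$, positive if it selects $X$ and negative if it selects $Y$. The empirical distributions again form a density-dependent chain.

Let $s_{ah}=z_a(0)/m+\sum_jz_a(h,j)$. Let $r^X_{hc}$ and $r^Y_{hc}$ be the response probabilities of $\mathbf W_h$ on contexts of type $c$, and put
$$p_{ah}=\frac1{10}\Big(r^X_{ha}+\sum_{c\ne a}r^Y_{hc}\Big).$$
A stimulus in state $(h,j)$ moves up at rate $p_{ah}$ and down at rate $1-p_{ah}$. A context column $(h,c)$ moves up at rate $s_{ch}/10$ and down at rate $\sum_{a\ne c}s_{ah}/10$. Moves beyond the extreme states are suppressed. The rate of each move out of state $0$ carries an additional factor $1/m$.

*Step 1: the symmetric solution.* The drift is invariant under permutations of the neurons, and under simultaneous permutations of the categories and types. The solution from the zero state therefore has $s_{ah}=1/m$ at all times. Its accuracy is $p=(r^X+9r^Y)/10\le0.9$.

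Along this solution the context columns see constant rates, with up/down ratio $\tau=1/9$. They converge to equilibrium, and then so do the stimulus columns. With $f(\tau)=1+\tau+\dots+\tau^K$, detailed balance gives the limits
$$r^X=\frac{f(\tau)}Z,\qquad r^Y=\frac{f(1/\tau)}Z,\qquad Z=f(\tau)+f(1/\tau)+8 .$$
Since $f(1/9)\le9/8$ and $f(9)\ge91$, we have $r^Y\ge0.9$. Hence $0.81\le p\le0.9$ and $p(1-p)\ge0.09$.

*Step 2: stability of the limit.* By symmetry, the linearization splits into four invariant subspaces. A perturbation is either constant or of sum zero in the neuron index, and likewise in the category and type index.

If it is constant in the neuron index, then $s_{ah}$ does not change. If it is constant in the category index, then the up and down rates of each context column change by the same factor. In either case the context variables are unforced and decay, and then the stimulus variables decay.

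In the fourth subspace, $z_a(0)$ does not change, and each pair $(a,h)$ obeys the same scalar feedback loop. Writing $\Delta$ for perturbations,
$$\Delta p=\Delta(r^X-r^Y)/10,\qquad \Delta\log\tau=\tfrac{10}9\,\Delta\log s .$$
The loop has two stable blocks. The stimulus block maps $\Delta p$ to $\Delta\log s$, and the context block maps $\Delta\log\tau$ to $\Delta(r^X-r^Y)$.

Write each block in terms of the tail sums of its birth-death chain. Its state matrix then has nonnegative off-diagonal entries, and its input and output coefficients are nonnegative. Its impulse response is therefore nonnegative. So on the closed right half-plane, its transfer function is bounded in modulus by its static gain. It suffices to show that the static gain around the loop is less than one.

For the stimulus block, $s=(z(0)/m)f(p/(1-p))$ at equilibrium. Its gain is thus at most $K/(p(1-p))\le K/0.09$. For the context block, $1+r^X-r^Y=(2f(\tau)+8)/Z$, and differentiation gives
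$$\frac{d(r^X-r^Y)}{d\log\tau}\le\frac{2K(f(\tau)-1)+K(2f(\tau)+8)}Z\le\frac{10.5K}{9^K}.$$
The loop gain is at most
$$\frac K{0.09}\cdot\frac1{10}\cdot\frac{10}9\cdot\frac{10.5K}{9^K}<\frac{13K^2}{9^K}\le\frac{52}{81}<1 .$$
The limit is therefore asymptotically stable.

*Step 3: the finite chain.* Fix $\theta>0$. On any unit interval, the martingale part of the chain varies by more than $\theta$ with probability at most $e^{-\kappa_1n}$, where $\kappa_1>0$. Take $\theta$ small. As long as no such event occurs, the chain follows the symmetric solution into a small neighborhood of its stable limit and remains near that limit. Its accuracy is then below $0.91$. A union bound over $e^{\kappa_1n/2}$ intervals completes the proof. ■

## V. Conclusion

Under uniform sampling, low noise, and small learning rates, local reward-modulated plasticity lets the circuit of [1] learn every fixed two-response category rule with $O(n\log n)$ errors. With the minimal number of hidden neurons, it generalizes to all inputs after an optimal order of trials. The original updates can require exponentially many trials in the same circuit.

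Our constants come from compactness and o-minimality and are not explicit. It remains open whether they can be made polynomial in $k$, $1/\delta$, and $1/\rho_*$. Neither theorem covers noise larger than the stepsize, and for $m>k$ we bound the number of errors but not the time to reach an optimal state.
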